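# Third order is the limit for Markov closures of neuron dynamics with nearly white sine-Wiener noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability density function (PDF) of a neuron driven by colored noise satisfies an unclosed equation. Large-eddy-diffusivity (LED) closures of this equation are designed to be second-order accurate in $\sigma\tau$, the product of the noise amplitude and correlation time. We determine how far linear, positivity-preserving closures without memory can improve on this. We consider additive sine-Wiener noise with $\sigma^2\tau$ fixed and $\tau\to0$, a smooth drift that is affine outside a bounded set, and the worst $L^1$ error over a finite time interval and a class of smooth initial PDFs. The optimal order is exactly three. The lower bound allows jumps and requires no regularity of the closure. With two or more state variables, a Fokker-Planck equation with time-dependent coefficients attains third order, even though it lacks the fourth derivative that appears in the exact dynamics at second order. Its Kullback-Leibler error is of order $(\sigma\tau)^6$, which is also optimal. With one state variable, no Fokker-Planck equation exceeds order $8/3$. In any dimension, neither the LED closures nor advection-diffusion closures learned from a fixed polynomial dictionary exceed order two.

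## 1. Introduction

Neuron models such as the leaky integrator and the FitzHugh-Nagumo (FHN) system are ordinary differential equations with a random input. If the input is Gaussian white noise, the PDF of the state obeys a Fokker-Planck equation. Bounded and correlated inputs, such as sine-Wiener (SW) noise, are more plausible biologically, but their PDF equations contain an unknown flux that must be approximated.

Maltba, Zhao and Tartakovsky [1] studied two kinds of approximation for SW noise. The first comprises local, semi-local and nonlocal LED closures, which build on [2, 3]. The nonlocal one is described there as second-order accurate in $\sigma\tau$. The second kind learns drift and diffusion coefficients from Monte Carlo data. Higher derivatives are left out of the dictionary because, by Pawula's theorem [4], they destroy positivity. This raises the question of how accurate such an equation can be if its coefficients are chosen perfectly. For one prescribed initial PDF, conditional expectations give an exact closure (cf. [5]). We therefore require one equation to serve a class of initial PDFs, as the LED closures do.

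Terms that are not of Fokker-Planck type are familiar from cumulant expansions [6], and they can be as large as the retained corrections [7]. Corso and Busiello [8] recently derived the next correction to the unified colored-noise approximation for Gaussian noise; it contains derivatives of order higher than two. For step renewal noise, Bianucci and Mannella [9] related the error of the second-order memory closure to a fourth Boolean cumulant. Conflicts between accuracy and positivity also arise for quantum master equations [10, 11]. We are not aware of earlier matching upper and lower bounds for the best Markov approximation of dynamics with colored noise.

Comparing generators gives the wrong answer to this question. At fixed $\sigma^2\tau$, the expansion of the exact PDF equation contains a fourth derivative with a negative coefficient of order $(\sigma\tau)^2$. This suggests that second order is the limit, and we prove that it is when the coefficients stay bounded. Yet with two or more state variables, a Fokker-Planck equation with finely structured coefficients reaches third order. It stores one bit of memory in the fine-scale position of the state, and the bit alters the PDF only at third order. We also prove that no Markov closure does better.

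Several of our tools are borrowed. The lower bound uses the fact that a Markov operator cannot decrease a Bayes risk [12], which was applied to divisible evolutions in [13]. The construction starts from the telegraph process [14]. It uses the factorization of stochastic matrices into local relaxations due to Owen, Kolchinsky and Wolpert [15], and the idea from homogenization that thin conducting fibers create nonlocal coupling [16].

Section 2 states the problem and the results. The lower bounds are proved in Section 3, and the third-order closure is constructed in Section 4. Section 5 contains conclusions. The expansion used throughout is derived in Appendix A.

## 2. Closures of PDF Equations

Consider the system
$$
\frac{\mathrm d\mathbf x}{\mathrm dt}=\mathbf v(\mathbf x)+\mathbf b\,\xi(t),\qquad \xi(t)=\sigma\sin\big(\sqrt{2/\tau}\,W_t\big),\qquad 0\le t\le T, \tag{1}
$$
where $\mathbf x\in\mathbb R^N$, $\mathbf b\ne0$, and $W$ is a standard Wiener process independent of $\mathbf x(0)$. The drift $\mathbf v$ is smooth, independent of $\tau$, and affine outside a bounded set. Examples are the leaky integrator ($N=1$) and the FHN model ($N=2$) with its cubic term cut off outside an arbitrarily large box. We fix the noise intensity and absorb its value into $\mathbf b$:
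$$
\sigma^2\tau=2,\qquad \epsilon\triangleq\sqrt\tau=\sigma\tau/\sqrt2 .
$$

Let $\rho$ be the PDF proportional to $(1+|\mathbf X|^2)^{-N}$, and set
$$
\|w\|_m\triangleq\max_{|\alpha|\le m}\sup|\partial^\alpha w|/\rho .
$$
Let $\mathcal S$ be the space of functions for which all these norms are finite. Fix $r\ge6$ and $M\ge2\|\rho\|_r$. The class of initial PDFs is
$$
\mathcal F\triangleq\Big\{f_0\in\mathcal S:\ \textstyle\int f_0=1,\ \|f_0\|_r\le M,\ f_0\ge\rho/M\Big\}.
$$
It is relatively compact in $L^1$. We write $P_tf_0$ for the exact PDF of $\mathbf x(t)$ and extend $P_t$ linearly. Throughout, $\tau$ is sufficiently small, and $c,C$ denote positive constants that depend on neither $\tau$ nor the closure.

### 2.1. Classes of closures

A *Markov closure* is a family of linear, positive, mass-preserving operators $U(t,s)$ on $L^1(\mathbb R^N)$ such that $U(t,t)=I$ and $U(t,s)U(s,s')=U(t,s')$ for $s'\le s\le t$. It may depend on $\tau$ in any way. With $U_t=U(t,0)$, its errors are
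$$
\delta\triangleq\sup_{f_0\in\mathcal F,\ t\le T}\|U_tf_0-P_tf_0\|_{L^1},\qquad
\delta_{\rm KL}\triangleq\sup_{f_0\in\mathcal F,\ t\le T}D_{\rm KL}(P_tf_0\,\|\,U_tf_0).
$$
Here $D_{\rm KL}$ is the Kullback-Leibler divergence, the error measure used in [1]. Pinsker's inequality gives $\delta^2\le2\delta_{\rm KL}$. If $w\in\mathcal S$ and $\|w\|_r\le1$, then both $\rho$ and the normalization of $\rho+w/4$ belong to $\mathcal F$. Hence
$$
\|(U_t-P_t)w\|_{L^1}\le9\delta\|w\|_r,\qquad w\in\mathcal S. \tag{2}
$$

The local, semi-local and data-driven closures of [1] have the form
$$
\partial_tf+\nabla\cdot(\mathbf vf)=\nabla\cdot(\mathscr D\nabla f-\mathscr Vf). \tag{3}
$$
We call (3) a *Fokker-Planck closure* if $\mathscr D(\mathbf X,t)$ is symmetric positive semidefinite and, for each fixed $\tau$, the coefficients and all their derivatives are bounded. It is then the forward equation of a diffusion, has smooth solutions for data in $\mathcal S$, and defines a Markov closure [17].

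### 2.2. Main results

**Theorem 1.** *Under the above assumptions, the following hold.*

*(a) For every $N\ge1$, every Markov closure has $\delta\ge c\epsilon^3$ and $\delta_{\rm KL}\ge c\epsilon^6$.*

*(b) For $N\ge2$, there is a Fokker-Planck closure with compactly supported, time-dependent coefficients such that $\delta\le C\epsilon^3$ and $\delta_{\rm KL}\le C\epsilon^6$. For $N=1$, a Markov closure with jumps attains these bounds.*

*(c) For $N=1$, every Fokker-Planck closure has $\delta\ge c\epsilon^{8/3}$.*

By (2), the $L^1$ bound in (b) extends to all initial PDFs in $\mathcal S$, including Gaussians, with a constant proportional to $\|f_0\|_r$. The lower bounds in the next theorem require neither positivity nor well-posedness.

**Theorem 2.** *The white-noise closure $\mathscr D=\mathbf b\mathbf b^\top$, $\mathscr V=0$ has $\delta\le C\epsilon^2$. Moreover, there are $\binom{N+4}{4}+1$ PDFs in $\mathcal F$, independent of $\tau$, with the following property. Take any weak solutions of a closure in $C([0,T];L^1)$ that start from them, and let $\delta_0$ be their largest $L^1$ error.*

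*(a) If the closure is (3) with $|\mathscr V|,|\mathscr D|,|\nabla\mathscr D|\le\Lambda$ for $|\mathbf X|\le2$, then $\delta_0\ge c\epsilon^2/(1+\Lambda)$.*

*(b) If the closure is (3) with coefficients that are polynomials in $(\mathbf X,t)$ of fixed degree and arbitrary size, then $\delta_0\ge c\epsilon^2$. Here $c$ and the admissible range of $\tau$ depend on the degree.*

*(c) The nonlocal LED closure has $\delta_0\ge c\epsilon^2$.*

The local and semi-local LED coefficients are integrals of smooth bounded functions against the noise covariance, whose integral is at most one. They therefore fall under (a) with $\Lambda\le C$.

### 2.3. Expansion of the exact PDF equation

Let $\Phi_t$ be the flow of $\mathbf v$. From now on we use the variable $y=\Phi_t^{-1}(\mathbf X)$ and keep the symbols $P_t$ and $U_t$. This change preserves both errors and the Markov property. It removes the term $\nabla\cdot(\mathbf vf)$ from (3) and preserves the form of the right-hand side. System (1) becomes $\dot y=\mathbf b_t(y)\xi(t)$, where $\mathbf b_t=(\nabla\Phi_t)^{-1}\mathbf b$ is bounded together with all its derivatives in $(t,y)$. Define
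$$
B_tw\triangleq-\nabla\cdot(\mathbf b_tw),\qquad \dot B_tw\triangleq-\nabla\cdot\big((\partial_t\mathbf b_t)w\big),\qquad \mathbf e\triangleq\mathbf b/|\mathbf b| .
$$
The covariance of $\xi$ is $C_\xi(t,s)=\tau^{-1}e^{-(t-s)/\tau}(1-e^{-4s/\tau})$ for $s\le t$. The nonlocal LED closure [1, Section 2.2] reads
$$
\partial_tg(t)=\int_0^tC_\xi(t,s)B_tB_sg(s)\,\mathrm ds. \tag{4}
$$
We also set
$$
a(t)\triangleq\int_0^tC_\xi(t,s)\,\mathrm ds=1-\tfrac43e^{-t/\tau}+\tfrac13e^{-4t/\tau},\qquad \kappa(t)\triangleq\tau^2+\tau e^{-t/(2\tau)} .
$$
The function $a$ increases from $0$ toward $1$, and $\int_0^T\kappa\le C\epsilon^4$.

**Lemma 1.** *Let $w\in\mathcal S$ and $u(t)=P_tw$. Then $u$ is twice continuously differentiable in $t$ in every norm $\|\cdot\|_m$, and*
$$
\|u\|_m\le C_m\|w\|_m,\qquad\|\partial_tu\|_m\le C_m\|w\|_{m+2}. \tag{5}
$$
*With remainders whose $m$th norm is at most $C_m\kappa(t)\|w\|_{m+6}$,*
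$$
\partial_tu=\int_0^tC_\xi(t,s)B_tB_su(s)\,\mathrm ds+\tfrac\tau8B_t^4u+\mathcal O(\kappa), \tag{6}
$$
$$
\partial_tu=L_tu+\mathcal O(\kappa),\qquad L_t\triangleq a(t)B_t^2-\tau B_t\dot B_t-\tfrac78\tau B_t^4 . \tag{7}
$$
*If $w\in\mathcal F$, then $c\rho\le u\le C\rho$.*

The proof is given in Appendix A.

## 3. Lower Bounds

We first build initial data whose exact evolution is close to a prescribed function at time $t$. For $q\in C_c^\infty$ and a fixed integer $n\ge1$, put
$$
w(t)\triangleq\sum_{j=0}^n(I-P_t)^jq . \tag{8}
$$
By (5), $w$ and $\dot w$ are bounded in every norm, uniformly in $\tau$. Also $P_tw=q-(I-P_t)^{n+1}q=q+\mathcal O(t^{n+1})$, and the time derivative of this expression is $\mathcal O(t^n)$. Then (7) gives $P_t\dot w=-L_tq+\mathcal O(t^n+\kappa)$. By (2), every Markov closure satisfies
$$
\|U_tw(t)-q\|_{L^1}\le C(\delta+t^{n+1}),\qquad \|U_t\dot w(t)+L_tq\|_{L^1}\le C(\delta+t^n+\kappa). \tag{9}
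$$

### 3.1. Markov closures

*Proof of Theorem 1(a).* Consider families $G=(G_\vartheta)$ that are real trigonometric polynomials of degree at most two in $\vartheta$, with coefficients in $L^1$. Let $|G|(y)$ be the sum of the moduli of the coefficients, and define
$$
H[G]\triangleq\int\min_\vartheta G_\vartheta(y)\,\mathrm dy .
$$
Clearly $|H[G]-H[G']|\le\int|G-G'|$. If $S$ is positive and mass-preserving, then $SG_\vartheta\ge S(\min G)$ for every $\vartheta$, so
$$
H[SG]\ge H[G]. \tag{10}
$$

Fix a nonzero $\chi\in C_c^\infty$ with $0\le\chi\le1$, and let
$$
q_\vartheta(y)\triangleq\chi(y)^{12}\big(1-\cos(\vartheta-\mathbf e\cdot y)\big)^2 .
$$
Define $w_\vartheta(t)$ by (8) with $n=3$. We work on $0\le t\le\epsilon$ and put $G(t)=U_tw(t)$ and $\delta'=\delta+\epsilon^4$. By (9), $G=q+E$ with $\int|E|\le C\delta'$. Since $H[q]=0$,
$$
H[G(0)]=0,\qquad H[G(\epsilon)]\le C\delta'. \tag{11}
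$$

Let $\vartheta_t(y)$ be a measurable minimizer of $G_\vartheta(t)(y)$, and set
$$
\mathcal I(t)\triangleq\int\big(U_t\dot w_\vartheta(t)\big)(y)\Big|_{\vartheta=\vartheta_t(y)}\,\mathrm dy .
$$
For fixed $\tau$, we have $w(t-h)=w(t)-h\dot w(t)+\mathcal O(h^2)$ in $L^1$. Apply (10) with $S=U(t,t-h)$, and bound the minimum by the value at $\vartheta_t(y)$. This gives
$$
H[G(t-h)]\le H[U_tw(t-h)]\le H[G(t)]-h\,\mathcal I(t)+\mathcal O(h^2). \tag{12}
$$

It remains to bound $\mathcal I$ from below. Let $d(y)\in[0,\pi]$ be the distance from $\vartheta_t(y)$ to $\mathbf e\cdot y$ on the circle, and put $z=\chi^4d$. Comparing the minimizer with $\vartheta=\mathbf e\cdot y$ yields
$$
c\chi^{12}d^4\le q_{\vartheta_t(y)}(y)\le E_{\mathbf e\cdot y}(y)-E_{\vartheta_t(y)}(y)\le2d\,|E|(y).
$$
Thus $z^3\le C|E|$. Since $z$ vanishes outside the support of $\chi$, Hölder's inequality gives $\int z^2\le C\delta'^{2/3}$.

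The function $(1-\cos s)^2$ vanishes to fourth order at zero, where its fourth derivative is $6$. Therefore the $y$-derivatives of $q_\vartheta$, evaluated at $\vartheta=\vartheta_t(y)$, satisfy
$$
\partial^\alpha q=\mathcal O(z^2)\ \ (|\alpha|\le2),\qquad \partial^\alpha q=\mathcal O(z)\ \ (|\alpha|=3),\qquad \partial^\alpha q=6\chi^{12}\mathbf e^\alpha+\mathcal O(z)\ \ (|\alpha|=4).
$$
It follows that
$$
-L_tq\ge\tfrac{21}4\tau\chi^{12}(\mathbf e\cdot\mathbf b_t)^4-Cz^2-C\tau z .
$$
We have $\mathbf e\cdot\mathbf b_t\ge|\mathbf b|/2$. Using $\tau z\le\tau^2+z^2$ on the support of $\chi$, we obtain from (9)
$$
\mathcal I(t)\ge c\epsilon^2-C\delta'^{2/3}-C\big(\delta+\epsilon^3+\kappa(t)\big).
$$
Sum (12) over a uniform grid on $[0,\epsilon]$, let $h\to0$, and use (11). The result is
$$
c\epsilon^3\le C\delta'+C\epsilon\,\delta'^{2/3}.
$$
Hence $\delta'\ge c\epsilon^3$, and so $\delta\ge c\epsilon^3$ for small $\epsilon$. Pinsker's inequality gives the bound on $\delta_{\rm KL}$. ∎

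**Remark 3.1.** The proof uses only data supported in a fixed ball and times $t\le\epsilon$. Since $\sigma\epsilon=\sqrt2$, the corresponding trajectories stay in a fixed bounded set. Theorem 1(a) therefore also holds for the FHN model without a cutoff.

### 3.2. LED and data-driven closures

*Proof of Theorem 2.* The white-noise closure is $\partial_tg=B_t^2g$. By (7), the exact PDF solves it with a residual of $L^1$ norm at most $C(1-a+\tau)$. The time integral of this bound is $\mathcal O(\tau)$, so Duhamel's formula gives $\delta\le C\tau$.

For $|\alpha|\le4$, let $w_\alpha\in C_c^\infty$ equal $y^\alpha/\alpha!$ on the unit ball. The PDFs in the theorem are $\rho$ and the normalizations of $\rho+w_\alpha/(4\|w_\alpha\|_r)$. Linear combinations of the given solutions yield solutions $g_\alpha$ that start from $w_\alpha$ and lie within $C\delta_0$ of $u_\alpha=P_tw_\alpha$ in $L^1$.

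The matrix $(\partial^\beta u_\alpha)_{|\alpha|,|\beta|\le4}$ is unitriangular at $t=0$ for $|y|\le1$. By (5), it has a uniformly bounded inverse for $|y|\le1$ and $t\le t_0$, where $t_0>0$ is independent of $\tau$. Decrease $t_0$ so that $\mathbf e\cdot\mathbf b_t\ge|\mathbf b|/2$ and $|\Phi_t(y)|\le2$ there.

(a) Fix a nonzero smooth $\zeta\ge0$ supported inside the unit ball. Define $\psi_\alpha(t,y)$ by
$$
\sum_\alpha\psi_\alpha\partial^\beta u_\alpha=0\ \ (|\beta|\le3),\qquad\sum_\alpha\psi_\alpha\partial^\beta u_\alpha=\zeta\,\mathbf e^\beta\ \ (|\beta|=4).
$$
These functions, their spatial derivatives and their first time derivatives are bounded uniformly in $\tau$. Differentiating the first group of identities gives $\sum_\alpha u_\alpha\partial^\beta\psi_\alpha=0$ for $|\beta|\le2$.

Write the closure as $\partial_tg=\mathcal Lg$. Its adjoint is of second order, so $\sum_\alpha u_\alpha\mathcal L^*\psi_\alpha=0$. Moreover, $|\mathcal L^*\psi_\alpha|\le C\Lambda$. By (7),
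$$
\frac{\mathrm d}{\mathrm dt}\sum_\alpha\int\psi_\alpha(g_\alpha-u_\alpha)=\sum_\alpha\int(\partial_t\psi_\alpha+\mathcal L^*\psi_\alpha)(g_\alpha-u_\alpha)+\tfrac78\tau\int\zeta\,(\mathbf e\cdot\mathbf b_t)^4+\mathcal O(\kappa).
$$
Integration over $[0,t_0]$ gives $c\tau\le C(1+\Lambda)\delta_0$.

(b) We may take $\mathscr D$ symmetric, since its antisymmetric part can be absorbed into $\mathscr V$. Suppose that $\delta_0/\tau\to0$ along a sequence $\tau\to0$. By (a), the norm of $(\mathscr D,\mathscr V)$ in the finite-dimensional space of polynomials tends to infinity. Divide the weak form of (3) by this norm. By (5) and the Arzelà-Ascoli theorem, there is a subsequence along which the normalized coefficients converge and each $u_\alpha$ converges locally with all its spatial derivatives.

In the limit, a nonzero polynomial pair $(\mathscr D,\mathscr V)$ makes the right-hand side of (3) vanish on all the limiting functions. Their matrix of derivatives is invertible on an open set of $(\mathbf X,t)$. This forces first $\mathscr D=0$ and then $\mathscr V=0$ on that set, a contradiction.

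(c) Choose $\alpha$ with $\psi\triangleq B_0^4w_\alpha\neq0$. By (5), $\int\psi B_t^4u_\alpha\ge c$ on a time interval independent of $\tau$. Subtract (4) from (6), test against $\psi$, and integrate over this interval. After $B_tB_s$ is moved onto $\psi$, the memory term is at most $C\delta_0$. Hence $c\tau\le C\delta_0$. ∎

### 3.3. One state variable

In one dimension, the cumulative distribution functions of a diffusion solve the backward equation of another diffusion (cf. [18]). The continuity of its paths gives a stronger bound.

*Proof of Theorem 1(c).* Put $t_1=\tau^{1/3}$ and $\delta'=\delta+\tau^2$. We may assume $\delta'\le\tau^{4/3}$. For $1\le k\le4$, let $q_k\in C_c^\infty$ equal $y^k$ on $[-1,1]$. Define $w_k$ by (8) with $q=q_k'$ and $n=6$, and set $G_k(t,y)=\int_{-\infty}^yU_tw_k(t)$.

Let $\mathscr D,\mathscr V$ be the closure coefficients in the variable $y$. For $|y|\le1$ and $t_1/2\le t\le t_1$, (9) gives
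$$
G_k=y^k+\mathcal O(\delta'),\qquad\partial_tG_k=\mathscr D\,\partial_y^2G_k-\mathscr V\partial_yG_k-\tilde L_ty^k+\mathcal O(\delta').
$$
Here $\tilde L_t=\sum_{j=1}^4l_j\partial_y^j$ is defined by $\partial_y\tilde L_t=L_t\partial_y$. Its coefficients satisfy $l_1,l_2=\mathcal O(1)$, $l_3=\mathcal O(\tau)$ and $-C\tau\le l_4\le-c\tau$.

Let $Y_s$ start at $0$ and have generator $\mathscr D\partial_y^2-\mathscr V\partial_y$, with coefficients evaluated at time $t_1-s$. Stop it at $s_*$, the smaller of $t_1/2$ and its exit time from $(-1,1)$. By Itô's formula, $Z_k=G_k(t_1-s,Y_s)$ has drift $(\tilde Ly^k)(Y_s)+\mathcal O(\delta')$. Put $Z_0=1$, $Z=Z_1$, and
$$
\mu_k\triangleq\sum_{j=0}^k\binom kjZ_j(-Z)^{k-j}.
$$
Then $\mu_0=1$, $\mu_1=0$, and $\mu_2,\mu_3,\mu_4$ and $Y-Z$ are $\mathcal O(\delta')$. Let square brackets denote quadratic variation and covariation. For $k=2,3,4$, Itô's formula gives, up to a martingale,
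$$
\mathrm d\mu_k=\big(k!\,l_k+\mathcal O(\delta')\big)\mathrm ds-k\,\mathrm d[Z,\mu_{k-1}]-\binom k2\mu_{k-2}\,\mathrm d[Z]. \tag{13}
$$

Evaluate all brackets at $s_*$. The case $k=2$ gives $\mathbb E[Z]\le Ct_1$. Since the drift of $Z$ is bounded, Doob's maximal inequality shows that exit before $t_1/2$ has probability $\mathcal O(t_1)$. Thus $\mathbb Es_*\ge t_1/4$.

Itô's formula for $\mu_2^2$ gives $\mathbb E[\mu_2]\le C\delta't_1$. By the Kunita-Watanabe inequality, the expected total variation of $[Z,\mu_2]$ is at most $C\delta'^{1/2}t_1$. Itô's formula for $\mu_3^2$ then gives
$$
\mathbb E[\mu_3]\le C\delta'^2+C\delta'(\tau+\delta'^{1/2})t_1\le C\delta'^{3/2}t_1,
$$
because $\tau\le\delta'^{1/2}\le t_1$. Hence $|\mathbb E[Z,\mu_3]|\le C\delta'^{3/4}t_1$. The case $k=4$ of (13) now yields
$$
c\tau t_1\le C\delta'+C\delta'^{3/4}t_1 .
$$
Therefore $\delta'\ge c\tau^{4/3}$, and so $\delta\ge c\epsilon^{8/3}$. ∎

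## 4. A Third-Order Closure

We first construct a Markov process with an extra label $\pm$ whose PDF, conditioned on either label, has relative error $\mathcal O(\epsilon^3)$. We then encode the label in the position. In this section $f_0\in\mathcal F$ and $u=P_tf_0$.

### 4.1. Shifted telegraph process

Let $\ell(t)\triangleq\sqrt{7\tau a(t)}$, and consider
$$
\partial_tg_\pm=\frac1{7\tau}\Big(\pm\ell B_tg_\pm+e^{\mp\ell B_t}g_\mp-g_\pm\Big)+\mathcal M_tg_\pm,\qquad g_\pm(0)=f_0, \tag{14}
$$
$$
\mathcal M_t\triangleq\frac a2\Big((B_t-\tau\dot B_t)^2-\tau(B_t\dot B_t-\dot B_tB_t)\Big).
$$
Here $e^{sB_t}$ is transport along the frozen field $\mathbf b_t$ for time $s$. The commutator in $\mathcal M_t$ is a first-order transport operator, so $\mathcal M_t$ generates a diffusion.

Equation (14) describes a particle that diffuses and also moves with velocity $\pm\ell\mathbf b_t/(7\tau)$. Its label flips at rate $1/(7\tau)$. At each flip it jumps along $\mathbf b_t$, against its new velocity. Thus (14) defines positive, mass-preserving operators $V(t,s)$ on pairs, where the mass of a pair is $\frac12\int(g_++g_-)$.

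The telegraph motion supplies the negative fourth derivative in (7). The jumps cancel the first-order difference between $g_+$ and $g_-$, and symmetry removes the second-order difference.

**Lemma 2.** *The solution of (14) satisfies $|g_\pm-u|\le C\epsilon^3u$ on $[0,T]\times\mathbb R^N$.*

*Proof.* Write $B=B_t$, and put $p=-\ell^3B^3u/12$ and $\hat g_\pm=u\pm p$. Then $\hat g_\pm(0)=f_0$ and $\hat g_\pm\ge c\rho$. All remainders below are in $\|\cdot\|_0$. By Taylor's formula,
$$
\begin{aligned}
\pm\ell B\hat g_\pm+e^{\mp\ell B}\hat g_\mp-\hat g_\pm
&=\tfrac{\ell^2}2B^2u\mp\big(\tfrac{\ell^3}6B^3u+2p\big)+\tfrac{\ell^4}{24}B^4u+2\ell Bp+\mathcal O(\epsilon^5)\\
&=\tfrac{\ell^2}2B^2u-\tfrac{\ell^4}8B^4u+\mathcal O(\epsilon^5).
\end{aligned}
$$
Also $\mathcal M_t\hat g_\pm=\frac a2B^2u-a\tau B\dot Bu+\mathcal O(\epsilon^3)$. The right-hand side of (14), evaluated at $\hat g$, is therefore
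$$
aB^2u-a\tau B\dot Bu-\tfrac78a^2\tau B^4u+\mathcal O(\epsilon^3)=L_tu+\mathcal O(\epsilon^3+\kappa).
$$
By Lemma 1, $\hat g$ solves (14) with a residual bounded in modulus by $k(t)\hat g_\pm$, where
$$
k(t)=C\Big(\epsilon^3+\kappa(t)+\frac{\mathrm d\ell^3}{\mathrm dt}\Big),\qquad\int_0^Tk\le C\epsilon^3 .
$$
Thus $\hat g\exp(\int_0^tk)$ has a nonnegative residual and $\hat g\exp(-\int_0^tk)$ has a nonpositive one. By Duhamel's formula and the positivity of $V$, the solution $g$ lies between them. Since $|p|\le C\epsilon^3u$, the lemma follows. ∎

### 4.2. Realization by a single Fokker-Planck equation

*Proof of Theorem 1(b).* By Pinsker's inequality it suffices to bound $\delta_{\rm KL}$. For PDFs, $D_{\rm KL}(u\|g)=\int u\,\varphi(g/u)$, where $\varphi(s)=s-1-\ln s\ge0$. We use the inequality
$$
\varphi(s)\le(s'-1)^2+4\ln(1/s_0)\,|s-s'|\qquad\text{for }s\ge s_0,\quad 0<s_0\le\tfrac12,\quad|s'-1|\le\tfrac14 . \tag{15}
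$$
For $s\ge1/2$ it holds because $\varphi$ is 1-Lipschitz there and $\varphi(s')\le(s'-1)^2$. For $s<1/2$ it holds because $\varphi(s)\le\ln(1/s_0)$ and $|s-s'|\ge1/4$.

We fix $\tau$. All choices below are independent of $f_0$.

**Step 1: a finite Markov chain.** Let $t_j=jT/J$ with $T/J\le\epsilon^3$. Divide a large cube $Q$ into small cubes of side $h\le\epsilon^3$. Lemma 1 gives $|\partial_tu|+|\nabla u|\le Cu$. Together with Lemma 2, this yields
$$
|g_\pm(t_j,y')-u(t,y)|\le C\epsilon^3u(t,y) \tag{16}
$$
whenever $|t-t_j|\le T/J$ and $y,y'$ lie in the same small cube.

Cut every small cube into two congruent boxes labeled $+$ and $-$. Call these boxes the *cells* $K_1,\dots,K_n$. We identify a pair $(\pi_+,\pi_-)$, supported in $Q$ and constant on small cubes, with the function $\pi$ that equals $\pi_\pm$ on cells labeled $\pm$. This identification preserves mass.

Let $\bar\rho$ be the average of $\rho$ on the small cubes, normalized to be a PDF on $Q$. Let $A$ average each component of a pair on the small cubes and redistribute the mass outside $Q$ according to $\bar\rho$. For $0<\theta<1$, define stochastic matrices on the cells by
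$$
S_j\pi\triangleq(1-\theta)AV(t_j,t_{j-1})\pi+\theta\bar\rho\int\pi,\qquad\pi_j=S_j\pi_{j-1}.
$$
We allow any $\pi_0$ whose value on each cell is a value taken by $f_0$ on that cell.

As $Q\uparrow\mathbb R^N$ and $h\to0$, the contractions $A$ converge strongly to the identity. Since $\mathcal F$ is relatively compact, the $L^1$ distance between the pairs $\pi_j$ and $g(t_j)$ is at most $2J\theta+o(1)$, uniformly in $f_0$ and $\pi_0$. Moreover, $\pi_j\ge c\theta\rho$ on $Q$.

Apply (15) with $s=\pi_j(y)/u(t,y)$ and $s'=g_\pm(t_j,y')/u(t,y)$, where $\pm$ is the label of the cell containing $y$. Use (16), average over $y'$ in the small cube, and sum over the cells. For $|t-t_j|\le T/J$, this gives
$$
\sum_i|K_i|\sup_{K_i}\,u(t)\,\varphi\big(\pi_j/u(t)\big)\le C\epsilon^6+C\ln(C/\theta)\big(2J\theta+o(1)\big)\le C\epsilon^6. \tag{17}
$$
For the last inequality, choose $\theta$ first and then $Q$ and $h$. We also require $\int_{Q^c}\rho\le\epsilon^6$. These parameters are now fixed.

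**Step 2: factorization into relaxations.** Cut every cell into $m$ congruent boxes. The $l$th *layer* is the union of the $l$th boxes of all cells. Each layer will run its own copy of the chain, started from the averages of $f_0$ on its boxes. Updating one layer at a time keeps the PDF accurate while an update is in progress.

A *relaxation* on a finite union of boxes $E$, with profile $\nu$, replaces $g$ on $E$ by $\nu\int_Eg/\int_E\nu$ and leaves it unchanged elsewhere. Let $S_{ii'}$ be the probability of moving from $i$ to $i'$ under a stochastic matrix $S$. To apply $S$ to a layer with boxes $Q_1,\dots,Q_n$, cut each $Q_i$ into congruent boxes $Q_{i0},\dots,Q_{in}$. Then perform the following $3n$ relaxations, in the spirit of [15].

1. For each $i$, relax on $Q_i$, placing the fraction $S_{ii'}$ of its mass uniformly in $Q_{ii'}$ for $i'\ge1$.
2. For each $i'$, relax on $Q_{i'0}\cup\bigcup_iQ_{ii'}$, placing all of its mass uniformly in $Q_{i'0}$.
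3. For each $i'$, relax on $Q_{i'}$ with a constant profile.

Normalize each profile to have mean one and replace it by $(1-\lambda)\nu+\lambda$. The resulting matrix tends to $S$ as $\lambda\to0$. It depends only on ratios of volumes, and hence not on $m$. The vectors $\pi_j$ are bounded above and away from zero, so we can fix $\lambda>0$ for which (17) persists with a larger constant. We keep the notation $S_j,\pi_j$.

All profiles now take values in $[\lambda,n+1]$. A relaxation worsens positive lower and upper bounds on $g$ by at most the factor $R=(n+1)/\lambda$.

During $(t_{j-1},t_j)$, apply $S_j$ to the layers one after another, allotting disjoint time intervals to the relaxations. Each layer undergoes $3nJ$ relaxations in total. Hence the density on $Q$ always lies in an interval $[c_1,C_1]$ with $c_1>0$. This interval depends on the parameters already fixed, but not on $m$.

**Step 3: relaxations as diffusions.** Let $N\ge2$. Given $E$ and $\nu$, choose a polygonal path in the interior of $Q$ that visits the interior of every box of $E$. Let $\Omega_k$ be the union of the interior of $E$ and the open $1/k$-neighborhood of the path. This set is connected and lies in $Q$ for large $k$. Since $N\ge2$, we have $|\Omega_k\setminus E|\to0$.

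Choose smooth $\nu_k:\mathbb R^N\to[\lambda,n+1]$ converging to $\nu$ almost everywhere on $E$. Choose smooth $\beta_k\ge0$ that is positive exactly on $\Omega_k$. Consider
$$
\partial_tg=\gamma_k(t)\,\nabla\cdot\big(\beta_k^2\nu_k\nabla(g/\nu_k)\big), \tag{18}
$$
where $\gamma_k\ge0$ is smooth and supported in the allotted time interval.

This equation leaves $g$ unchanged outside $\Omega_k$. Inside, it preserves lower and upper bounds on $g/\nu_k$, so it too worsens bounds on $g$ by at most $R$. With $\gamma_k=1$, the associated diffusion never leaves $\Omega_k$, is locally elliptic there, and has an invariant PDF proportional to $\nu_k$. Its transition densities are positive because $\Omega_k$ is connected.

Doob's theorem [19] states that a Markov chain with an invariant probability and mutually equivalent transition probabilities converges to that probability in total variation, from every starting point. As $\int\gamma_k\to\infty$, the solution operator of (18) therefore tends strongly to the relaxation on $\Omega_k$ with profile $\nu_k$. Since $L^1$ is separable, we can choose $\gamma_k$ so that these operators converge strongly, as $k\to\infty$, to the relaxation on $E$ with profile $\nu$.

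Concatenating the equations (18) and returning to the variable $\mathbf X$ gives a Fokker-Planck closure with smooth, compactly supported coefficients.

**Step 4: the error at all times.** Let $f(t)$ be the solution of this closure, in the variable $y$. Let $f^\circ(t)$ be obtained by performing all completed relaxations exactly and then running the diffusion in progress, if there is one.

For fixed $m$ there are finitely many relaxations. Hence $\|f(t)-f^\circ(t)\|_{L^1}\to0$ as $k\to\infty$, uniformly in $t$ and $f_0$. Both functions equal $f_0$ outside $Q$, and on $Q$ both have a positive lower bound independent of $k$. Consequently,
$$
D_{\rm KL}(u\|f)-D_{\rm KL}(u\|f^\circ)\to0
$$
uniformly. We split the integral $\int u\varphi(f^\circ/u)$ at a time $t\in[t_{j-1},t_j]$ into three parts.

- Outside $Q$ the integrand is at most $C\rho$, which contributes $C\epsilon^6$.
- On an inactive layer, away from $\Omega_k$, the function $f^\circ$ equals that layer's $\pi_{j-1}$ or $\pi_j$. By (17), each such layer contributes at most $C\epsilon^6/m$. For $j=1$, untouched layers still carry $f_0$, and by (16) they contribute at most $C\epsilon^6$ in total.
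- The active layer and $\Omega_k$ together have volume $|Q|/m+o(1)$. There $c_1/R\le f^\circ\le C_1R$, so the integrand is bounded independently of $m$ and $k$.

Choosing first $m$ and then $k$ large gives $\delta_{\rm KL}\le C\epsilon^6$.

For $N=1$, omit Step 3 and perform the relaxations as instantaneous jumps at distinct times. This is a Markov closure, and the same three estimates apply. ∎

## 5. Conclusions

For additive SW noise of fixed intensity and short correlation time, and under the assumptions of Section 2, the best order in $\sigma\tau$ of the $L^1$ error is as follows.

| Class of closures | Best order |
|---|---|
| Advection-diffusion closures with coefficients bounded in $C^1$ uniformly in $\tau$ | $2$ |
| LED closures, or advection-diffusion closures from a fixed polynomial dictionary | at most $2$ |
| Fokker-Planck closures, $N=1$ | between $2$ and $8/3$ |
| Fokker-Planck closures, $N\ge2$ | $3$ |
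| All Markov closures, $N\ge1$ | $3$ |

With two or more state variables, the Fokker-Planck form retained in [1] thus allows one more order of accuracy than the closures proposed there. Adding jumps gains nothing further. More Monte Carlo data cannot deliver the extra order with a fixed polynomial dictionary, and by Theorem 2(a) any third-order equation of the form (3) must have $\Lambda\ge c/\epsilon$.

The closure of Section 4.2 establishes what is attainable and is not meant for computation. The pair of equations (14) has the same order of accuracy and explicit coefficients. We have not determined the exact order of Fokker-Planck closures for $N=1$, nor whether third order is possible with time-independent coefficients.

## Appendix A. Derivation of the Expansion

Lemma 1 is a version of the cumulant expansion [6] with explicit remainders.

### A.1. Uniform bounds

Let $\Psi_t$ be the random flow of $\dot y=\mathbf b_t(y)\xi$, and set $\Pi(t)=(w\circ\Psi_t^{-1})\det\nabla\Psi_t^{-1}$. Then $\partial_t\Pi=\xi B_t\Pi$ and $u=\mathbb E\Pi$.

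The noise in (1) is additive, so the variational equations involve only derivatives of $\mathbf v$. Hence all spatial derivatives of $\Psi_t^{\pm1}$ of positive order have deterministic bounds independent of $\tau$. Gronwall's inequality gives $|\Psi_t(y)-y|\le C\Xi$, where $\Xi=\sup_{t\le T}|\int_0^t\xi|$. By Itô's formula,
$$
\int_0^t\xi\,\mathrm ds=-\tau\xi(t)+2\int_0^t\cos\big(\sqrt{2/\tau}\,W_s\big)\,\mathrm dW_s .
$$
Every moment of $\Xi$ is therefore bounded uniformly in $\tau$. Since $\rho(y+y')\le C(1+|y'|^2)^N\rho(y)$, we obtain
$$
\mathbb E\sup_{t\le T}\|\Pi(t)\|_m\le C_m\|w\|_m .
$$
If $w\in\mathcal F$, restricting the expectation to an event $\{\Xi\le C\}$ of probability at least $1/2$ gives $u\ge c\rho$.

### A.2. Fourier modes of the noise

Put $\Theta=\pi/2-\sqrt{2/\tau}\,W$, so that $\xi=\sigma\cos\Theta$. Let $u_k=\mathbb E(\Pi\cos k\Theta)$. Then $u_0=u$, $u_k(0)=\cos(k\pi/2)\,w$, and $\|u_k\|_m\le C_m\|w\|_m$. Itô's formula gives
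$$
\partial_tu=\sigma B_tu_1,\qquad\partial_tu_k=-\frac{k^2}\tau u_k+\frac\sigma2B_t(u_{k-1}+u_{k+1}),\quad k\ge1 .
$$
These equations imply the stated differentiability in time. In integral form,
$$
u_k(t)=e^{-k^2t/\tau}u_k(0)+\frac\sigma2\int_0^te^{-k^2(t-s)/\tau}B_s(u_{k-1}+u_{k+1})(s)\,\mathrm ds. \tag{A.1}
$$

Write $F=\mathcal O_j(\gamma)$ if $\|F\|_m\le C_m\gamma\|w\|_{m+j}$ for every $m$. Let $\eta(t)=e^{-t/(2\tau)}$. Convolution with $\tau^{-1}e^{-k^2t/\tau}$ preserves bounds by multiples of $1$ and of $\eta$.

Equation (A.1) first gives $\sigma u_k=\mathcal O_1(1)$ for odd $k$, which completes the proof of (5). It then gives, in turn,
$$
u_k=e^{-k^2t/\tau}u_k(0)+\mathcal O_2(\tau)\quad(k=2,4),\qquad\sigma u_3=\mathcal O_3(\tau+\eta),\qquad\sigma u_1=B_tu+\mathcal O_3(\tau+\eta).
$$
Insert the last two estimates into (A.1) for $k=2$. Since $e^{-4t/\tau}(u-w)=\mathcal O_2(\tau\eta)$, we find
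$$
u_2=-e^{-4t/\tau}u+\tfrac\tau8B_t^2u+\mathcal O_4(\kappa).
$$
Substituting this into (A.1) for $k=1$ yields
$$
\sigma u_1=\int_0^tC_\xi(t,s)B_su(s)\,\mathrm ds+\tfrac\tau8B_t^3u+\mathcal O_5(\kappa). \tag{A.2}
$$
Applying $B_t$ proves (6).

Finally, $\partial_tu=B_t^2u+\mathcal O_4(\tau+\eta)$. For $s\le t$, it follows that
$$
B_su(s)=B_tu(t)-(t-s)(\dot B_t+B_t^3)u(t)+\mathcal O_5\big((t-s)^2+(t-s)(\tau+\eta(s))\big).
$$
We have $\int_0^tC_\xi(t,s)(t-s)\,\mathrm ds=\tau+\mathcal O(\tau\eta)$, and the remainder integrates against $C_\xi$ to $\mathcal O_5(\kappa)$. Thus (A.2) becomes
$$
\sigma u_1=aB_tu-\tau\dot B_tu-\tfrac78\tau B_t^3u+\mathcal O_5(\kappa).
$$
Applying $B_t$ proves (7). ∎
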